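\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\waste}{\mathrm{waste}}

\title{Estimating the Error of the Best Decision Tree\\ with Fewer Labels than Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labels are needed to predict how well a decision tree can fit a data set. For an arbitrary distribution of labeled points in $\R^d$, let $\OPT_s$ be the error of the best axis-parallel decision tree with $s$ leaves. An algorithm receives unlabeled samples and may request some of their labels. Learning a nearly optimal tree takes $\Omega(s)$ labels. We show that, for every fixed $d$ and $\eps$, the value $\OPT_s$ can be estimated within $\pm\eps$ from $O(s^{1-c})$ labels, where $c=c(d,\eps)>0$. If the estimate only has to lie between $\OPT_{\kappa s}-\eps$ and $\OPT_s+\eps$, then for $d\ge2$ and small $\eps$ a number of labels \emph{independent of $s$} suffices if and only if $\kappa=s^{\Omega(1)}$. The case $d=1$ was well understood. For $d\ge2$, no algorithm with $o(s)$ labels was known, even for distinguishing $\OPT_s=0$ from $\OPT_s\ge\eps$ under the uniform distribution.
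\end{abstract}

\section{Introduction}

\emph{Learnability estimation} is the following task: given a class of hypotheses and a source of data, determine how accurate the best hypothesis is, without paying for enough labels to find it~\cite{BH18,KV18}. It is the quantitative form of property testing. Its study for classes such as intervals and decision trees goes back to Kearns and Ron~\cite{KR00}, who asked when a class can be tested with less data than it takes to learn. We work in the \emph{active} model of~\cite{BBBY12}, in which unlabeled samples are cheap and labels may be requested only for sampled points. An algorithm in this model is judged on three counts.
\begin{itemize}
\item \emph{Label complexity:} It should use far fewer labels than the VC dimension of the class.
\item \emph{Size slack:} Its answer should concern hypotheses of the requested size, or of a size not much larger.
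\item \emph{Robustness:} It should work for every distribution, whether or not some hypothesis fits perfectly.
\end{itemize}

For unions of intervals, that is, for decision trees on the line, all three goals can be met. Following~\cite{KR00,BBBY12}, Blum and Hu~\cite{BH18} estimate the optimal error from $\mathrm{poly}(1/\eps)$ labels with no slack.

Much less is known once there are two features. Kearns and Ron treated decision trees over $[0,1]^d$ for constant $d$. Their tester assumes the uniform distribution, and it is only guaranteed to reject functions whose distance from a class of larger trees is close to $1/2$. To our knowledge, it has remained open since then whether decision trees in any fixed dimension $d\ge2$ can be tested, for every $\eps$, with fewer labels than learning requires.

\subsection{Our Results: Estimating the Error of Multivariate Decision Trees}

Let $\OPT_s$ denote the least error of a decision tree with at most $s$ leaves. We address the following question:
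\begin{center}
\emph{Can $\OPT_s$ be estimated from $o(s)$ labels in dimension two and higher?\\ Can the number of labels be independent of $s$, as it is on the line?}
\end{center}
Our main result answers the first part positively, with no slack and no assumption on the distribution.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:i1}
For every $d$ and $\eps>0$ there are $c>0$ and a polynomial-time algorithm that draws $O_{d,\eps}(s)$ unlabeled samples, requests $O_{d,\eps}(s^{1-c})$ labels, and estimates $\OPT_s$ within $\pm\eps$.
\end{theorem}

For the second part, say that an estimate has \emph{slack $\kappa$} if it lies in $[\OPT_{\kappa s}-\eps,\ \OPT_s+\eps]$. Any polynomial slack removes the dependence on $s$, and nothing smaller does.

\begin{theorem}[informal, see Theorem~\ref{thm:slack}]\label{thm:i2}
An estimate with slack $s^\gamma$ can be computed from $(d/(\gamma\eps))^{O(d^2/\gamma)}$ labels.
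\end{theorem}

\begin{theorem}[informal, see Theorem~\ref{thm:lower}]
For $d\ge2$ and $\eps<1/8$, an estimate with slack $\kappa$ requires $\Omega(\log s/\log(2\kappa))$ labels.
\end{theorem}

We make three remarks. First, the lower bound already applies to non-tolerant testing, so the constant-label tester of~\cite{BBBY12} has no analogue in the plane. Second, Theorem~\ref{thm:i2} with $\gamma=\sqrt{\log\log s/\log s}$ makes the slack and the number of labels both $s^{o(1)}$. Third, our exponent $c=(2d)^{-O(d^2/\eps^2)}$ is very small. Theorem~\ref{thm:i1} shows that estimation is polynomially cheaper than learning, but we leave open where between $\log s$ and $s^{1-c}$ the exact label complexity lies.

\subsection{Our Techniques and Comparison to Prior Work}

Our starting point is the approach of Diakonikolas, Li and Schmidt~\cite{DLS18} to learning multidimensional histograms. They build a grid from the sample, pass from arbitrary partitions to \emph{hierarchical} ones on this grid, and compare against \emph{partial} hierarchical histograms, which may give up on part of the domain. For our purposes, the useful feature of this approach is that the grid and the hierarchy cost no labels.

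To prove Theorem~\ref{thm:i2} we make two changes to the hierarchy. It refines one coordinate at a time, which lets the pieces of a decision tree fit into a single hierarchical tree. It also has polynomial fan-out, so its depth is constant. Giving up on the light leaves then enforces the size constraint. The best hierarchical tree is described by a constant-depth recursion of minima and averages, which we evaluate with the sparse sampling method of Kearns, Mansour and Ng~\cite{KMN02}. Exact recursions of this kind are familiar from dyadic CART~\cite{Don97,CG21}.

Theorem~\ref{thm:i1} cannot afford to break leaves into pieces. We therefore round only a small top part of the optimal tree to the grid. The difficulty is that the top of a tree may contain long paths, which peel thin slabs from different sides of a box in an intricate order. Changing the order moves the points near the corners to other leaves, and under an arbitrary distribution these may be all the points. We show that, at a suitable scale, the sides that pass a typical point do so almost simultaneously. A peeling order with this property can be found \emph{from the unlabeled data}, and the optimal tree can be adapted to any such order. The problem then separates into many small parts, of which we label a random few. This last step plays the role of the composition lemma of~\cite{BH18}. Our skeletons of splits and rings resemble the box decomposition trees of~\cite{AMNSW98}. The lower bound embeds the junta testing argument of Chockler and Gutfreund~\cite{CG04} in the plane.

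Other work on testing decision trees concerns the high-dimensional Boolean cube and is incomparable to ours. There, $\tilde O(s/\eps)$ queries suffice without slack~\cite{Bsh20}. Under the uniform distribution, polylogarithmically many suffice with quasipolynomial slack~\cite{BGLT20,BLT22}. Finally, the ability to choose which points to label is essential: distribution-free testing from random labeled examples needs $\tilde\Omega(s)$ of them~\cite{BFH21}.

\section{Preliminaries}

\subsection{Decision Trees and Problem Definition}

A \emph{decision tree} on $\R^d$ is a binary tree whose internal nodes carry tests $x_i\le\theta$ and whose leaves carry labels in $\{0,1\}$. The \emph{cell} of a node is the set of points that reach it. For a distribution $\mathcal D$ on $\R^d\times\{0,1\}$, let $\OPT_s$ be the infimum of $\Pr_{\mathcal D}[T(x)\ne y]$ over trees $T$ with at most $s$ leaves.

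\paragraph{Problem Statement} The algorithm receives a \emph{pool} $P$ of $n$ independent samples from $\mathcal D$ with their labels hidden, and may request labels adaptively. With probability at least $2/3$, it must output a number in $[\OPT_{\kappa s}-\eps,\ \OPT_s+\eps]$.

\medskip
We treat $P$ as a multiset. We replace each coordinate of each point by its rank among the distinct values of that coordinate. Thus $P\subseteq\{1,\dots,n\}^d$, and thresholds may be taken to be integers. A \emph{box} is a set $C=\prod_i(l_i,r_i]$ with integer thresholds $l_i=l_i(C)\le r_i=r_i(C)$. A box always comes with its thresholds, even when it is empty. Let $\err(k)$ be the least number of points of $P$ misclassified by a tree with at most $k$ leaves.

\begin{definition}
A \emph{partial tree} is a decision tree in which some leaves are \emph{blank}. A point that reaches a blank leaf counts as an error. The \emph{size} of a partial tree is its number of non-blank leaves.
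\end{definition}

\begin{fact}\label{fact:prune}
For $k\ge1$, a partial tree of size at most $k$ makes at least $\err(k)$ errors on $P$.
\end{fact}
\begin{proof}
This is clear if all leaves are blank. Otherwise, repeatedly delete a blank leaf and replace its parent by its sibling subtree. The cells of the remaining leaves only grow.
\end{proof}

\subsection{Hierarchical Trees}

Fix integers $b\ge2$ and $h\ge1$ with $b^h\ge n$. A \emph{$b$-adic interval} is an interval $(jb^\ell,(j+1)b^\ell]\subseteq(0,b^h]$ with integers $j,\ell\ge0$. A \emph{$b$-adic box} is a product of such intervals.

\begin{definition}
A \emph{hierarchical tree} starts from the box $(0,b^h]^d$ and repeatedly splits a $b$-adic box into $b$ equal parts along one coordinate.
\end{definition}

The following lemma adapts the dyadic decomposition of rectangles in~\cite{DLS18}. The additional point is that, for a decision tree, the pieces can be produced by recursive splitting.

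\begin{lemma}\label{lem:hier}
Every decision tree $T$ with $s$ leaves is refined by a hierarchical tree with at most $s(2bh)^d$ leaves.
\end{lemma}
\begin{proof}
Given the current box $B$, let $v$ be the deepest node of $T$ whose cell contains $B$. If $v$ is a leaf, stop. Otherwise its test $x_i\le\theta$ cuts the side $B_i$, and we split $B$ along coordinate $i$.

Consider a final box $B$, contained in the leaf cell $L$ of $T$. Suppose $B_i$ is not the whole axis. Then its parent interval was cut by the test of an ancestor of $L$, so the parent is not contained in $L_i$. Hence each $B_i$ is a maximal $b$-adic subinterval of $L_i$. An interval has at most $2bh$ of these: unless it is the whole axis, those of each length are children of at most two parents. So $L$ contains at most $(2bh)^d$ final boxes.
\end{proof}

\subsection{VC Theory}

\begin{lemma}\label{lem:count}
For $1\le S\le N$, trees with at most $S$ leaves induce at most $(8edN/S)^S$ labelings of any $N$ points. In particular, their VC dimension is $O(S\log 2d)$.
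\end{lemma}
\begin{proof}
Delete the leaves that receive no point, leaving $k\le S$ leaves. The labeling is determined by the shape of the tree, the coordinates tested, the leaf labels, and the number of points in each leaf. Indeed, these numbers tell us how many points go left at each node. There are at most $4^kd^k2^k\binom Nk$ choices, and $\sum_{k\le S}\binom Nk\le(eN/S)^S$.
\end{proof}

For a class of VC dimension $V$, a sample of size $O(V/\eta^2)$ estimates all errors within $\eta$ with probability $0.99$ (see~\cite{DL01}). This gives the following.

\begin{fact}\label{fact:vc}
For a suitable $n=\Theta(S\log(2d)/\eta^2)$ with $n\ge S$, with probability at least $0.99$ we have $|\err(k)/n-\OPT_k|\le\eta$ for all $1\le k\le S$.
\end{fact}

\section{Estimating the Optimal Error from Few Labels}\label{sec:main}

\subsection{Warm-up: Constantly Many Labels via Hierarchical Trees}

\begin{theorem}\label{thm:slack}
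Fix $d\ge1$ and $\eps\in(0,1/2)$. Let $s$ be sufficiently large, and let $4d\log\log s/\log s\le\gamma\le1/2$. There is an algorithm that draws $n=O(s^{1+\gamma}\log(2d)/\eps^2)$ unlabeled samples, requests $(d/(\gamma\eps))^{O(d^2/\gamma)}$ labels, and with probability at least $2/3$ outputs a number in $[\OPT_{s^{1+\gamma}}-\eps,\ \OPT_s+\eps]$.
\end{theorem}

Let $\eta=\eps/3$, and take $n$ from Fact~\ref{fact:vc} for trees with $s^{1+\gamma}$ leaves. Set
\[
b=\lceil s^{\gamma/(2d)}\rceil,\qquad h=\lceil 4d/\gamma\rceil,\qquad S=s(2bh)^d .
\]
For large $s$ we have $b^h\ge s^2\ge n$ and $(4h)^d/\eta\le(\log s)^{2d}\le s^{\gamma/2}$. Since $b\le2s^{\gamma/(2d)}$, it follows that $S/\eta\le s^{1+\gamma}$.

Call a box \emph{light} if it contains fewer than $\eta n/S$ points of $P$, and \emph{heavy} otherwise. For a point $p$ in a $b$-adic box $B$, let $B^i(p)$ be the part containing $p$ when $B$ is split along coordinate $i$. Let $\bar y_B$ be the mean label in $P\cap B$. Define $V(B)=1$ if $B$ is light, and otherwise
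\[
V(B)=\min\Big\{\bar y_B,\ 1-\bar y_B,\ \min_{i:\,|B_i|>1}\ \E_{p\in P\cap B}\,V(B^i(p))\Big\}.
\]
Let $V^*$ be the value of the root box.

\begin{lemma}\label{lem:value}
$\err(s^{1+\gamma})\le nV^*\le\err(s)+\eta n$.
\end{lemma}
\begin{proof}
By induction, $nV^*$ is the least number of errors of a hierarchical tree whose light leaves are blank and whose heavy leaves carry their majority label. Such a tree can be written as a partial tree of size at most $S/\eta$, so Fact~\ref{fact:prune} gives the first inequality. For the second, apply Lemma~\ref{lem:hier} to an optimal tree with $s$ leaves. The result has at most $S$ light leaves, and these hold at most $\eta n$ points.
\end{proof}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{SampleValue}{$B$}
\If{$B$ is light} \textbf{return} $1$ \EndIf
\State Let $Z_0$ be the mean label of $t$ independent uniform points of $P\cap B$.
\For{each $i$ with $|B_i|>1$}
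\State Draw $t$ independent uniform points $p$ of $P\cap B$.
\State Let $Z_i$ be the mean of the $t$ independent calls \textsc{SampleValue}$(B^i(p))$.
\EndFor
\State \textbf{return} the minimum of $Z_0$, $1-Z_0$ and the $Z_i$
\EndFunction
\end{algorithmic}
\caption{Estimating the error of the best partial hierarchical tree}
\label{alg:value}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Run Algorithm~\ref{alg:value} on the root box with $t=\lceil25(d+1)(dh+1)^2/\eta^2\rceil$. Let $\beta_j$ be the largest value of $\E|\textsc{SampleValue}(B)-V(B)|$ over boxes of volume $b^j$, and let $\beta_{-1}=0$.

For such a box, $\E Z_0=\bar y_B$, and each other $\E Z_i$ is within $\beta_{j-1}$ of the corresponding term of $V(B)$. Each $Z_i$ is a mean of $t$ independent variables in $[0,1]$, so its variance is at most $1/(4t)$. Therefore
\[
\beta_j\le\beta_{j-1}+\E\max_i|Z_i-\E Z_i|\le\beta_{j-1}+\sqrt{(d+1)/(4t)} .
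\]
It follows that $\beta_{dh}\le\eta/10$. By Markov's inequality, the output is within $\eta$ of $V^*$ with probability at least $0.9$. Lemma~\ref{lem:value} and Fact~\ref{fact:vc} now give correctness. The recursion has depth at most $dh$ and branching at most $dt$, so it requests at most $2t(dt)^{dh}$ labels.
\end{proof}

\subsection{Removing the Slack via Adaptive Slicing}

We now prove our main result.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $\eps\in(0,1/2)$ there is $c=(2d)^{-O(d^2/\eps^2)}>0$ such that the following holds. There is an algorithm that, given $s$, draws $n=O(s\log(2d)/\eps^2)$ unlabeled samples from an arbitrary $\mathcal D$, requests $O_{d,\eps}(s^{1-c})$ labels, and with probability at least $2/3$ outputs $\OPT_s\pm\eps$. It runs in time $n^{O(d)}$.
\end{theorem}

Let $\eta=\eps/7$, and take $n$ from Fact~\ref{fact:vc} with $S=s$. We assume that $n$ exceeds a constant depending on $d$ and $\eps$, since otherwise we may request every label. Put
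\[
A=27d^2,\qquad J=\lceil d/\eta\rceil,\qquad c=A^{-J^2},\qquad m_0=\lfloor n^c\rfloor,\qquad m_{j+1}=m_j^A .
\]
Then $m_{J^2}\le n$. The algorithm tries each \emph{scale} $u\in\{m_0,\dots,m_{J^2-1}\}$. At scale $u$ we use the parameters
\[
R=u^{d+1},\qquad g=u^{d+2},\qquad K=u^{24d^2},\qquad w=n/u^A .
\]
They satisfy $K\le n$ and
\begin{equation}\label{eq:small}
RKw\le n/u .
\end{equation}

\paragraph{The Grid}
The \emph{$i$-width} of an interval is the number of points of $P$ whose $i$-th coordinate lies in it. The $i$-width of a box is that of its $i$-th side. Let $G_i$ consist of $0$, $n$, and the thresholds $v-1$ and $v$ whenever $v$ is the $\lceil jn/g\rceil$-th smallest $i$-th coordinate in $P$, for $j=1,\dots,g$. A \emph{slab} is an interval $(a,a']$ between consecutive elements of $G_i$. A slab with $a'-a\ge2$ contains none of the values $v$, so its $i$-width is at most $n/g$.

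A \emph{grid box} is a box whose thresholds in each coordinate $i$ lie in $G_i$. There are at most $(2g+2)^{2d}\le u^{8d^2}$ grid boxes.

\paragraph{Rings and Slicings}
Write $C\succeq C'$ if $l_i(C)\le l_i(C')\le r_i(C')\le r_i(C)$ for all $i$. We call such a pair a \emph{ring}; its points are those of $P$ in $C\setminus C'$. A box has $2d$ \emph{faces}. A point $p$ is \emph{beyond} the lower $i$-th face if $p_i\le l_i$, and beyond the upper $i$-th face if $p_i>r_i$.

\begin{definition}
Let $C=D_0\succeq D_1\succeq\dots\succeq D_K=C'$ be a chain of boxes, not necessarily on the grid. A point of $D_{j-1}\setminus D_j$ is \emph{clean} if, whenever it is beyond a face of $C'$, it is also beyond the corresponding face of $D_j$. A \emph{slicing} of the ring $(C,C')$ consists of such a chain and, for each $j$, a set $Q_j$ of at most $2n/K$ clean points of $P\cap(D_{j-1}\setminus D_j)$. The points of the ring that belong to no $Q_j$ are \emph{wasted}.
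\end{definition}

For every ring $\rho$ of grid boxes, fix a \emph{canonical} slicing that wastes as few points as possible, and let $\waste(\rho)$ be their number. \emph{This choice does not depend on the labels.}

A partial tree \emph{avoids} a box $D$ if $D$ is empty or lies in the cell of a single blank leaf. For the canonical slicing of $\rho$, let $f_j(k)$ be the least number of errors on $Q_j$ of a partial tree that has size at most $k$ and avoids $D_j$. Define
\[
F_\rho(k)=\waste(\rho)+\min_{k_1+\dots+k_K\le k}\ \sum_{j=1}^K f_j(k_j),
\]
where all budgets are nonnegative integers. For a box $C$, let $F_C(0)=|P\cap C|$. For $k\ge1$, let $F_C(k)$ be the number of points of $P\cap C$ that carry the minority label.

\paragraph{Rounding Trees to Skeletons}
A \emph{skeleton} is a rooted tree with at most $R$ nodes, each carrying a grid box, whose root carries $(0,n]^d$. A node with box $C$ is of one of three kinds:
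\begin{itemize}
\item a \emph{split}, whose two children are obtained by cutting $C$ at one threshold;
\item a \emph{ring} $(C,C')$, with a single child $C'\preceq C$;
\item a \emph{terminal}, with no children.
\end{itemize}
The rings and terminal boxes are the \emph{pieces} of the skeleton, and they partition $P$. Let $\Phi_u$ be the minimum of $\sum_\sigma F_\sigma(k_\sigma)$ over all skeletons at scale $u$ and all budgets with $\sum_\sigma k_\sigma\le s$, where $\sigma$ ranges over the pieces.

\begin{lemma}\label{lem:sound}
For every scale $u$ we have $\Phi_u\ge\err(s)$.
\end{lemma}
\begin{proof}
We turn a skeleton with budgets into a partial tree, from the bottom up. A terminal becomes a leaf, which is blank if its budget is zero. A split becomes a test.

At a ring, start with the tree built for the child. For $j=K,\dots,1$, take a tree attaining $f_j(k_j)$ and substitute the current tree for its blank leaf containing $D_j$. If $D_j$ is empty, make no substitution. This step spoils no correctly classified point of $Q_j$. It also preserves the behavior of the current tree on $D_j$, which contains $C'$ and all later sets $Q_{j'}$.

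The result has size at most $s$ and makes at most $\sum_\sigma F_\sigma(k_\sigma)$ errors. Now apply Fact~\ref{fact:prune}.
\end{proof}

The converse is our main structural statement. We prove it in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:structure}
For some scale $u$ we have $\Phi_u\le\err(s)+5\eta n$.
\end{lemma}

\paragraph{Estimating the Cost of the Pieces}

\begin{lemma}\label{lem:estimate}
At scale $u$, using at most $3n/u$ labels, we can compute estimates $\widehat F_\sigma(k)$ for all $k\le s$ and all grid boxes and rings of grid boxes $\sigma$. With probability $1-o(1)$ as $n\to\infty$, all of them are within $2n/(uR)$ of $F_\sigma(k)$.
\end{lemma}
\begin{proof}
Fix a ring $\rho$. For $\lambda\ge0$, let
\[
\phi_j(\lambda)=\min_{0\le k\le n}\big(f_j(k)+\lambda k\big),\qquad L(\lambda)=\sum_{j=1}^K\phi_j(\lambda).
\]
Since $f_j(0)=|Q_j|$, we have $0\le\phi_j\le2n/K$.

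Relax the minimum in the definition of $F_\rho(k)$ to a linear program, in which each $j$ chooses a distribution over budgets and the total expected budget is at most $k$. By duality, its value is $\sup_{\lambda\ge0}(L(\lambda)-\lambda k)$. The program has $K+1$ constraints besides nonnegativity, so a basic optimal solution randomizes for at most one $j$. Giving that index budget zero costs at most $2n/K$.

The function $L$ is nondecreasing, and it is constant for $\lambda\ge n$. Let $\Lambda$ be the set of multiples of $1/n$ in $[0,n]$. Rounding $\lambda$ up shows that restricting the supremum to $\Lambda$ loses at most $k/n\le1$. Hence
\begin{equation}\label{eq:dual}
\Big|F_\rho(k)-\waste(\rho)-\max_{\lambda\in\Lambda}\big(L(\lambda)-\lambda k\big)\Big|\le\frac{2n}K+1\le\frac n{uR}.
\end{equation}

Draw $t=u^3R^2\le u^{7d^2}$ independent uniform indices $j$, and request all labels in the corresponding sets $Q_j$. This determines $\phi_j$ for these indices. Let $\widehat L(\lambda)$ be the sample mean of $K\phi_j(\lambda)\in[0,2n]$. By Hoeffding's inequality,
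\[
\Pr\big[|\widehat L(\lambda)-L(\lambda)|>n/(uR)\big]\le2e^{-u/2}.
\]
We set $\widehat F_\rho(k)=\waste(\rho)+\max_{\lambda\in\Lambda}(\widehat L(\lambda)-\lambda k)$.

For the boxes, request the labels of $t$ independent uniform points of $P$. These estimate the number of points with each label in a given box within $n/(uR)$, with the same bound on the failure probability.

There are polynomially many events in all, and $u\ge\lfloor n^c\rfloor$. A union bound and~\eqref{eq:dual} therefore give the claimed accuracy. There are at most $u^{16d^2}$ rings, so the number of labels is at most $u^{16d^2}\cdot t\cdot2n/K+t\le3n/u$.
\end{proof}

\paragraph{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each scale $u$, define $\widehat\Phi_u$ like $\Phi_u$, using the estimates of Lemma~\ref{lem:estimate}. Output $\min_u\widehat\Phi_u/n$.

A skeleton has at most $R$ pieces, so with probability $1-o(1)$ we have $|\widehat\Phi_u-\Phi_u|\le2n/u\le\eta n$ at all $J^2$ scales. By Lemmas~\ref{lem:sound} and~\ref{lem:structure}, the output is then within $6\eta$ of $\err(s)/n$. By Fact~\ref{fact:vc}, it is within $7\eta=\eps$ of $\OPT_s$. The number of labels is at most $3J^2n/m_0=O_{d,\eps}(s^{1-c})$.

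It remains to bound the running time. There are $n^{O(d)}$ boxes. A canonical slicing is a maximum-weight chain with $K$ steps, where the weight of a step is its number of clean points, capped at $\lfloor2n/K\rfloor$. The values $f_j(k)$ are computed by dynamic programming over boxes and budgets. So is $\widehat\Phi_u$, with the number of nodes as an additional parameter. Each computation takes time $n^{O(d)}$.
\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:structure}}

Let $T$ be a tree on $(0,n]^d$ with at most $s$ leaves and $\err(s)$ errors. We first extract from $T$ a skeleton whose rings have slicings with little waste. We then adapt $T$ to the canonical slicings, which may be quite different from those.

\paragraph{A gap in the widths}
The leaf containing a point has $d$ widths. The $J$ intervals $(n/m_{(a+1)J},\,n/m_{aJ}]$, for $0\le a<J$, are disjoint. So for some $a$, at most $dn/J\le\eta n$ points lie in a leaf with a width in the $a$-th interval. Let $X_1$ be the set of these points, and put $m=m_{aJ}$ and $w_0=n/m_{(a+1)J}$.

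Call a node of $T$ \emph{wide} if all widths of its cell exceed $n/m$, and \emph{thin} otherwise. The wide nodes form a subtree containing the root. Under the product of the empirical marginals, a wide cell has measure more than $m^{-d}$. Hence this subtree has fewer than $m^d$ leaves. It therefore decomposes into fewer than $2m^d$ \emph{paths}, in which every node but the last has exactly one wide child, and the last has zero or two.

Along a path, each cut peels a thin child off one face of the current box. If the last node has two thin children, we extend the path by peeling both, in order, from the lower face of the coordinate tested. This leaves an empty box. Each path now ends in a split into two wide nodes, in a wide leaf of $T$, or in an empty box.

Call a point \emph{peeled} if it is outside $X_1$ and lies in a thin child of a wide node. Such a child is thin in the coordinate $i$ of the cut that creates it, since its other sides are those of its parent. By the choice of $a$,
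\begin{equation}\label{eq:narrow}
\text{a point peeled in coordinate $i$ lies in a leaf of $i$-width at most $w_0$.}
\end{equation}

\paragraph{A gap in the delays}
Break each cut on a path into \emph{moves}, each advancing one face by one unit. A move \emph{passes} a point if it makes the point lie beyond that face. A peeled point is passed by at most $d$ moves of its path, and the first of these \emph{removes} it from the current box.

The points removed by one move in coordinate $i$ share their $i$-th coordinate. By~\eqref{eq:narrow}, a move therefore removes at most $w_0$ peeled points. Define the \emph{time} of a move as the number of peeled points removed on its path up to and including that move. Then
\begin{equation}\label{eq:clock}
\begin{gathered}
\text{the moves of a path with times in an interval of length $\ell$}\\
\text{remove at most $\ell+w_0$ peeled points.}
\end{gathered}
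\end{equation}

The \emph{delays} of a peeled point are the differences between the times of the moves of its path that pass it and the time of its removal. Each point has at most $d$ delays. So for some $j$ with $aJ\le j<(a+1)J$, at most $\eta n$ peeled points have a delay in $(n/m_{j+1},\,n/m_j]$. Let $X_2$ be the set of these points. We work at the scale $u=m_j$. Then $u\ge m$ and $w\ge w_0$, and the excluded interval of delays is $(w,n/u]$.

\paragraph{Rings with little waste}
On each path, group the moves according to $\lfloor\tau u/n\rfloor$, where $\tau$ is the time. Each group is consecutive, so the boxes before and after it form a ring. Since at most $n$ points are peeled altogether, there are at most $u+2m^d$ rings. Adding the ends of the paths gives a tree of splits, rings and terminals with at most $u+4m^d\le R$ nodes. It is a skeleton, except that its boxes need not be on the grid.

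Subdivide each ring into steps according to $\lfloor\tau K/n\rfloor$, and pad with trivial steps to obtain a chain with exactly $K$ steps. For the $j$-th step, take as $Q_j$ the clean peeled points that it removes. By~\eqref{eq:clock}, $|Q_j|\le n/K+w\le2n/K$, so this is a slicing.

Let $X_3$ be the set of peeled points outside $X_2$ that are not clean. A point $p\in X_3$ is passed by a move that belongs to its own ring but to a later step than its removal. The corresponding delay is less than $n/u$, and hence at most $w$. Thus $p$ is removed at a time in $[z-w,z)$, for one of the $K$ multiples $z$ of $n/K$ in $(0,n]$. There are at most $R$ paths, so~\eqref{eq:clock} and~\eqref{eq:small} give
\[
|X_3|\le RK\cdot2w\le2n/u .
\]

\paragraph{Rounding to the grid}
Mark a slab $(a,a']$ of $G_i$ if one of our at most $R$ skeleton boxes has an $i$-th threshold strictly between $a$ and $a'$. Let $X_4$ be the set of points with a coordinate in a marked slab. Then $|X_4|\le2dR\cdot n/g=2dn/u$.

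Define $\pi_i(\theta)=a$ if $a<\theta<a'$ for a marked slab $(a,a']$, and $\pi_i(\theta)=\theta$ otherwise. The maps $\pi_i$ are nondecreasing. For $p\notin X_4$ we have $p_i\le\theta$ if and only if $p_i\le\pi_i(\theta)$.

Apply these maps to all thresholds of the skeleton and of the chains, and delete $X_4$ from the sets $Q_j$. We obtain a skeleton $\Sigma$ on the grid, together with slicings of its rings. These slicings waste only points of $X=X_1\cup X_2\cup X_3\cup X_4$. By minimality, the \emph{canonical} slicings of the rings of $\Sigma$ waste at most $|X|$ points in total.

\paragraph{Adapting $T$ to the canonical slicings}
From now on, $D_j$ and $Q_j$ refer to the canonical slicings. Let $Y$ be the set of points whose leaf has, for some $i$, an $i$-th side of width at most $w$ that is cut by an $i$-th threshold of one of the boxes $D_j$. The sides cut by a given threshold share a point, so two of them cover their union. Each threshold thus accounts for at most $2w$ points, and
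\[
|Y|\le R(K+1)\cdot2d\cdot2w\le8dn/u .
\]
Call a point \emph{kept} if it is outside $X\cup Y$ and is not wasted.

Fix a ring $(C,C')$ of $\Sigma$ and an index $j$. We build a partial tree $T_j$ by following all the peeling cuts of the path from which the ring came, in their original order:
\begin{itemize}
\item a cut that peels $\{x_i\le\theta\}$ now peels $\{x_i\le\min(\theta,l_i(D_j))\}$;
\item a cut that peels $\{x_i>\theta\}$ now peels $\{x_i>\max(\theta,r_i(D_j))\}$.
\end{itemize}
Each cut keeps its thin subtree from $T$, and the path ends in a blank leaf. No modified cut peels any part of $D_j$, so $T_j$ avoids $D_j$.

We claim that every kept point $p\in Q_j$ reaches the copy of its own leaf of $T$. By symmetry, assume that $p$ is peeled in $T$ by the cut $x_i\le\theta$. Since $p\notin X_4$, it belonged to the same ring before rounding, so the move that removes it is in this ring. Hence $p$ is beyond the lower $i$-th face of the inner box, both before and after rounding. As $p$ is clean and lies in $D_{j-1}$,
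\begin{equation}\label{eq:step}
l_i(D_{j-1})<p_i\le l_i(D_j).
\end{equation}
So the modified cut still peels $p$. The earlier cuts do not, since their conditions have only become stricter. This proves the claim.

Now make blank every leaf of $T_j$ that receives no kept point of $Q_j$. We claim that each leaf of $T$ remains non-blank in at most one of these trees, over all rings and all $j$. Let $p$ and $p'$ be kept points in the same leaf, peeled, say, from the lower $i$-th face. The chains of the rings along their path concatenate to a single chain. The intervals in~\eqref{eq:step} for its different steps are therefore disjoint. By~\eqref{eq:narrow} and $p\notin Y$, no threshold of this chain separates $p_i$ from $p'_i$. Hence $p$ and $p'$ belong to the same step.

Finally, give each set $Q_j$ the size of $T_j$ as its budget. Give budget one to each terminal that came from a wide leaf of $T$; the kept points of such a terminal lie in that leaf. The other terminals are empty and get budget zero. The total budget is at most $s$, and every kept point can be classified as in $T$. Therefore
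\[
\Phi_u\le\err(s)+2|X|+|Y|\le\err(s)+4\eta n+(12d+4)\,n/u\le\err(s)+5\eta n,
\]
since $u\ge m_0$ is large. \qed

\section{A Lower Bound in the Plane}

\begin{theorem}\label{thm:lower}
For every integer $s\ge2$ and every $\kappa\ge1$ there is a finite set $U\subset\R^2$ with the following property. Suppose an algorithm knows that $x$ is uniform on $U$ and may request the label of any point of $U$. If it distinguishes $\OPT_s=0$ from $\OPT_{\kappa s}\ge1/4$ with probability at least $2/3$, then it requests at least $\log s/(4\log(201\kappa))$ labels in the worst case.
\end{theorem}

The same bound follows for every $d\ge2$ by adding constant coordinates.

\begin{proof}
Let $b=\lceil200\kappa\rceil$, let $H$ be the largest integer with $b^{H-1}\le s$, and let $r=\lfloor s/b^{H-1}\rfloor$. The points of $U$ are indexed by strings $z\in\{1,\dots,r\}\times\{1,\dots,b\}^H$. The first coordinate of a point is the lexicographic rank of $(z_0,z_1,\dots,z_H)$. Its second coordinate is the lexicographic rank of $(z_H,\dots,z_1)$. The number of points is $N=rb^H\ge bs/2\ge100\kappa s$.

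In the \emph{yes} case, choose $j\in\{1,\dots,H\}$ uniformly and label $U$ by a uniformly random function that does not depend on $z_j$. A tree can determine $z_0,\dots,z_{j-1}$ from the first coordinate and then $z_H,\dots,z_{j+1}$ from the second. It has $rb^{H-1}\le s$ leaves, so $\OPT_s=0$.

In the \emph{no} case, the labels are independent fair bits. A fixed labeling is within distance $1/4$ of them with probability at most $e^{-N/8}$. By Lemma~\ref{lem:count}, trees with at most $\kappa s\le N/100$ leaves induce at most $(1600e)^{N/100}\le e^{0.085N}$ labelings. So $\OPT_{\kappa s}\ge1/4$ except with probability $e^{-0.04N}<0.02$.

Consider an algorithm that requests at most $q$ labels. Couple the two cases by answering with the same fair bits, independent of $j$. The two runs coincide unless the run in the no case requests two strings that differ only in position $j$. Among $q$ strings, fewer than $q$ positions admit such a pair. To see this, choose one pair for each such position. These pairs form a forest, because around a cycle some position would change exactly once.

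The acceptance probabilities in the two cases thus differ by at most $q/H$. Correctness requires a difference of at least $1/3-0.02$. Hence $q\ge H/4$, and $H>\log s/\log b\ge\log s/\log(201\kappa)$.
\end{proof}

\end{document}
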